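\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Sharp Global Guarantees for\\ Semismooth Newton-Type Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration and many of its cheaper variants are semismooth Newton-type methods for the Bellman equation. They are known to converge locally when the relative error $\kappa$ of the Jacobian approximation is below one. We prove that, in the infinity norm, this condition guarantees global convergence on all Markov Decision Processes with discount factor $\gamma$ if and only if $\kappa\le(1-\gamma)^2/(1+\gamma^2)$. We also find the exact worst-case rate, the asymptotically exact threshold for a given number of states, and the exact threshold for inexact policy iteration. Below the threshold, the local contraction factor is achieved, up to a constant arbitrarily close to one, at all but a strongly polynomial number of iterations for fixed $\gamma$ and $\kappa$. Finally, we extend the quadratic convergence of policy iteration from finite to arbitrary compact action sets, for almost every state cost, with an explicit constant that does not depend on the actions.
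\end{abstract}

\section{INTRODUCTION}

Large Markov Decision Processes (MDPs) are rarely solved by exact policy iteration (PI), since every step requires the solution of a large linear system. In practice the system matrix is replaced by a simpler one, or the linear solver is stopped early. It is therefore important to know how much inexactness PI tolerates.

A natural framework for this question is the interpretation of PI as Newton's method~\cite{pollatschek,puterman}. Gargiani, Zanelli, Liao-McPherson, Summers and Lygeros~\cite{source} developed it for finite MDPs with the tools of generalized differentiation. Their Theorem~2.6 states that, if the Jacobian is approximated with relative error $\kappa_k\le\kappa<1$ and the method starts close enough to the solution $\theta^*$, then it converges and
\begin{equation}\label{eq:local}
\|\theta_{k+1}-\theta^*\|\le\kappa_k\|\theta_k-\theta^*\|+\mathcal O(\|\theta_k-\theta^*\|^2).
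\end{equation}
Local quadratic convergence of PI is the case $\kappa=0$~\cite[Proposition~3.5]{source}. The neighborhood and the constant in~\eqref{eq:local} are left unspecified. Both were later estimated in~\cite{ipi} through the radius of a ball on which all greedy policies are optimal. This radius is arbitrarily small when some action is nearly optimal. The same work gives sufficient conditions for the convergence of inexact PI, a scheme that goes back to~\cite{dembo}. Recent quasi-Newton methods obtain global convergence by changing the iteration, with a value iteration safeguard~\cite{qpi} or a line search~\cite{lsqn}. For infinite action sets, PI converges superlinearly~\cite{bmz}, and higher orders have been proved under Lipschitz or curvature assumptions~\cite{puterman,santos}.

We replace~\eqref{eq:local}, for the Bellman equation, by statements that hold from every starting point. Let $n$ be the number of states, $\gamma$ the discount factor and $H=1/(1-\gamma)$. Our results are as follows.
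\begin{itemize}
\item In Section~\ref{sec:threshold} we show that the unmodified iteration converges globally on all MDPs exactly when $\kappa\le\kappa^*=(1-\gamma)^2/(1+\gamma^2)$, and we compute its worst-case rate. For MDPs with $n$ states, the threshold is $(1-o(1))(1-\gamma)^2/(1+\gamma^2-2\gamma^n)$ as $n\to\infty$, uniformly in $\gamma$.
\item In Section~\ref{sec:inexact} we show that the corresponding threshold for the forcing term of inexact PI is $1/(2H^2-1)$.
\item In Section~\ref{sec:count} we remove both the neighborhood and the remainder from~\eqref{eq:local}. With $m$ actions and $\kappa\le\kappa^*/2$, the error contracts by $(1+\eta)\kappa_k$ at all but $\mathcal O(nmH\log(2H/\eta))$ iterations. A clipping step extends this to every $\kappa<1$.
\item In Section~\ref{sec:quadratic} we allow arbitrary compact action sets. After a random perturbation of the state costs at scale $\sigma$, inequality~\eqref{eq:local} holds on all of $\R^n$ with constant $16n^2H/(\sigma\delta)$, with probability at least $1-\delta$.
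\end{itemize}
We build on three known ideas. The first is the error analysis of approximate PI by Bertsekas and Tsitsiklis~\cite[Section~6.2]{ndp}, together with their chain example. There the errors have a prescribed absolute size, whereas here the iteration generates them. The second is the action elimination argument for exact PI~\cite{ye,hmz,scherrer}. The third is the contact-set argument behind Jensen's lemma~\cite[Appendix]{cil}.

\medskip
\noindent\textbf{Notation.} Without a subscript, $\|\cdot\|$ is the infinity norm or the matrix norm that it induces. Inequalities between vectors or matrices hold entrywise, $\one$ is the all-ones vector, $\mathbf u_s$ is the $s$-th unit vector and $t_+=\max\{t,0\}$. We set
\[
H=\frac1{1-\gamma},\qquad H_n=1+\gamma+\dots+\gamma^{n-1},\qquad b=2\gamma H.
\]

\section{BACKGROUND}

An MDP has states $1,\dots,n$, action sets $\mathcal A(s)$, stage costs $g(s,a)$, transition probabilities $p_{ss'}(a)$ and a discount factor $\gamma\in(0,1)$. The action sets are nonempty and compact, and costs and probabilities are continuous in the action. Finite action sets are a special case. A \emph{policy} $\pi$ selects a finite mixture of actions in each state. Its cost vector is $g^\pi$ and its transition matrix is $P^\pi$. The pairs $(g^\pi,P^\pi)$ form a compact set.

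\subsection{Dynamic Programming}

Let $T^\pi\theta=g^\pi+\gamma P^\pi\theta$ and $T\theta=\min_\pi T^\pi\theta$, with the minimum taken state by state. These maps are monotone $\gamma$-contractions, and they send $\theta+t\one$ to the image of $\theta$ plus $\gamma t\one$. Their fixed points are the cost $V^\pi$ of $\pi$ and the optimal cost $\theta^*$. We have $V^\pi\ge\theta^*$, with equality for some policy~\cite{ndp}. A policy is \emph{greedy} at $\theta$ if $T^\pi\theta=T\theta$.

Write $J^\pi=I-\gamma P^\pi$ and $G^\pi=(J^\pi)^{-1}=\sum_{j\ge0}(\gamma P^\pi)^j$, so that $G^\pi\ge I$ and $G^\pi\one=H\one$. The \emph{Bellman residual} $r(\theta)=\theta-T\theta$ satisfies $\|\theta-\theta^*\|/H\le\|r(\theta)\|\le2\|\theta-\theta^*\|$ and
\begin{equation}\label{eq:sub}
r(\theta)\ge\theta-T^\pi\theta=J^\pi(\theta-V^\pi),
\end{equation}
with equality when $\pi$ is greedy at $\theta$. For a greedy $\pi$ we therefore have
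\begin{equation}\label{eq:newton}
V^\pi=\theta-G^\pi r(\theta)=T\theta-(G^\pi-I)r(\theta).
\end{equation}
In that case also $T^\pi\theta^*-\theta^*=(T^\pi\theta^*-T^\pi\theta)+(T\theta-T\theta^*)$. Since $V^\pi-\theta^*=G^\pi(T^\pi\theta^*-\theta^*)$, this gives
\begin{equation}\label{eq:loss}
\|V^\pi-\theta^*\|\le H\|T^\pi\theta^*-\theta^*\|\le b\,\|\theta-\theta^*\|.
\end{equation}

\subsection{Semismooth Newton-Type Methods}

\begin{definition}[$\kappa$-sequence]
Let $\kappa\in[0,1)$. A $\kappa$-sequence starts at an arbitrary $\theta_0\in\R^n$ and follows $\theta_{k+1}=\theta_k-B_k^{-1}r(\theta_k)$. Here $B_k$ is nonsingular and satisfies the \emph{kappa condition}
\begin{equation}\label{eq:kappa}
\|B_k^{-1}(B_k-J_k)\|\le\kappa_k\le\kappa,
\end{equation}
where $J_k=J^{\pi_{k+1}}$ for some policy $\pi_{k+1}$ that is greedy at $\theta_k$.
\end{definition}

For finite action sets, every element of Clarke's generalized Jacobian of $r$ is a convex combination of Jacobians of active affine pieces, so it equals $J^\pi$ for a greedy $\pi$. The definition thus covers the iterations of~\cite{source} in the infinity norm, with no assumption on ties. A kappa condition in another norm implies~\eqref{eq:kappa} after multiplication by a norm equivalence constant. By~\eqref{eq:newton}, PI is the case $\kappa=0$.

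We write $e_k=\|\theta_k-\theta^*\|$ and, for $k\ge1$,
\[
V_k=V^{\pi_k},\qquad v_k=\|V_k-\theta^*\|,\qquad \varepsilon_k=\|\theta_k-V_k\|,\qquad d_k=\max_s\,(V_k-V_{k+1})(s).
\]
The kappa condition can be expressed in terms of the iterates alone.

\begin{lemma}\label{lem:equiv}
Fix $\theta_k$, a policy $\pi_{k+1}$ greedy at $\theta_k$, and $\kappa_k<1$. A vector $\theta_{k+1}$ is produced by some nonsingular $B_k$ satisfying~\eqref{eq:kappa} if and only if
\begin{equation}\label{eq:rel}
\|\theta_{k+1}-V_{k+1}\|\le\kappa_k\|\theta_k-V_{k+1}\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $w=\theta_k-V_{k+1}$, so that $r(\theta_k)=J_kw$. Then $\theta_{k+1}-V_{k+1}=(I-B_k^{-1}J_k)w$, which proves necessity. For the converse, take $B_k=J_k$ if $w=0$. Otherwise choose $s$ with $|w(s)|=\|w\|$ and let $E=(\theta_{k+1}-V_{k+1})\mathbf u_s^\top/w(s)$. Then $\|E\|\le\kappa_k<1$, and $B_k=J_k(I-E)^{-1}$ satisfies $I-B_k^{-1}J_k=E$.
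\end{proof}

By~\eqref{eq:rel} and the triangle inequality,
\begin{equation}\label{eq:basic}
e_{k+1}\le\kappa_ke_k+2v_{k+1}.
\end{equation}

\section{GLOBAL ANALYSIS OF NEWTON-TYPE DYNAMIC PROGRAMMING}

An evaluation error can raise the cost of the next policy. When that cost later falls, the Newton step is long, and~\eqref{eq:rel} permits a new error in proportion to its length. Convergence depends on the gain of this feedback loop.

The first lemma limits how fast costs can rise. It is the approximate PI estimate of~\cite[Section~6.2]{ndp}, which we apply to every earlier policy as well as to an optimal one.

\begin{lemma}\label{lem:rise}
Every $\kappa$-sequence satisfies, for $k\ge j\ge1$,
\begin{align}
v_{k+1}&\le\gamma v_k+b\varepsilon_k,\label{eq:v}\\
V_k-V_j&\le b\sum_{i=j}^{k-1}\gamma^{k-1-i}\varepsilon_i\,\one,\label{eq:growth}\\
\varepsilon_{k+1}&\le\kappa\big(\varepsilon_k+\max\{d_k,b\varepsilon_k\}\big),\qquad d_k\le v_k.\label{eq:eps}
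\end{align}
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:sub} for $\pi_k$ gives $r(\theta_k)\ge-(1+\gamma)\varepsilon_k\one$. The matrix $G^{\pi_{k+1}}-I$ is nonnegative with row sums $\gamma H$. By~\eqref{eq:newton}, every policy $\pi$ therefore satisfies
\[
V_{k+1}\le T^\pi\theta_k+\gamma H(1+\gamma)\varepsilon_k\one\le T^\pi V_k+\big(\gamma+\gamma H(1+\gamma)\big)\varepsilon_k\one=T^\pi V_k+b\varepsilon_k\one.
\]
Subtracting $V^\pi=T^\pi V^\pi$ gives $V_{k+1}-V^\pi\le\gamma P^\pi(V_k-V^\pi)+b\varepsilon_k\one$. An optimal $\pi$ yields~\eqref{eq:v}, and $\pi=\pi_j$ yields~\eqref{eq:growth} by induction on $k$. In particular $V_{k+1}-V_k\le b\varepsilon_k\one$, so $\|V_k-V_{k+1}\|\le\max\{d_k,b\varepsilon_k\}$. Now~\eqref{eq:eps} follows from~\eqref{eq:rel} and from $V_{k+1}\ge\theta^*$.
\end{proof}

The second lemma limits the total size of the falls. Its proof charges each error to at most $n$ later falls, one per state.

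\begin{lemma}\label{lem:fall}
For every $\kappa$-sequence, every $t\ge0$ and all $K\ge k_0\ge1$,
\[
\sum_{k=k_0}^K(d_k-bHt)_+\le nv_{k_0}+bH_n\sum_{k=k_0}^K(\varepsilon_k-t)_+.
\]
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of $k\in[k_0,K]$ with $d_k>bHt$. For $k\in\mathcal K$, choose a state $s_k$ that attains $d_k$. If there is an earlier $k'\in\mathcal K$ with $s_{k'}=s_k$, take the last one and set $j(k)=k'+1$. Otherwise set $j(k)=k_0$. Then
\[
d_k=(V_k-V_{j(k)})(s_k)+(V_{j(k)}-V_{k+1})(s_k).
\]
For each state, the second terms telescope, and their sum is at most $v_{k_0}$ because all policy costs are at least $\theta^*$. By~\eqref{eq:growth}, the first term is at most
\[
bHt+b\sum_{i=j(k)}^{k-1}\gamma^{k-1-i}(\varepsilon_i-t)_+.
\]
Fix $i$. The indices $k\in\mathcal K$ with $j(k)\le i<k$ have pairwise different states $s_k$, so there are at most $n$ of them. Their exponents $k-1-i$ are distinct nonnegative integers. Hence the total coefficient of $(\varepsilon_i-t)_+$ is at most $bH_n$.
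\end{proof}

\subsection{The Threshold for Global Convergence}\label{sec:threshold}

To see that the feedback loop can sustain itself, we close the chain of~\cite[Example~6.4]{ndp} into a ring.

\begin{example}[ring]\label{ex:ring}
The states are the integers modulo $n\ge2$. In state $s$, the action \emph{move} leads to $s-1$ at cost $0$, and the action \emph{stay} remains in $s$ at cost $1-\gamma$. Thus $\theta^*=0$. Let $\omega_k$ be the policy that stays in state $k$ and moves elsewhere. Its cost is $V^{\omega_k}(k+j)=\gamma^j$ for $0\le j<n$. For $\varepsilon>1/(bH)=(1-\gamma)^2/(2\gamma)$, define
\[
\theta_k=V^{\omega_k}+\varepsilon(2\mathbf u_k-\one).
\]
In the minimum that defines $(T\theta_k)(s)$, the value of staying minus the value of moving is
\[
1-\gamma+\gamma\big(\theta_k(s)-\theta_k(s-1)\big)=
\begin{cases}
1-\gamma+\gamma(1-\gamma^{n-1}+2\varepsilon)>0,&s=k,\\
(1-\gamma)^2-2\gamma\varepsilon<0,&s=k+1,\\
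(1-\gamma)(1-\gamma^j)>0,&s=k+j,\ 2\le j<n.
\end{cases}
\]
So $\omega_{k+1}$ is the unique greedy policy at $\theta_k$. We have $\|\theta_{k+1}-V^{\omega_{k+1}}\|=\varepsilon$, while state $k$ shows that $\|\theta_k-V^{\omega_{k+1}}\|\ge1-\gamma^{n-1}+\varepsilon$. As $\varepsilon$ decreases to $1/(bH)$, the ratio $\varepsilon/(1-\gamma^{n-1}+\varepsilon)$ tends to $1/(1+bH_{n-1})$. By Lemma~\ref{lem:equiv}, for every $\kappa>1/(1+bH_{n-1})$ a suitable $\varepsilon$ makes $\{\theta_k\}$ a nonconstant periodic $\kappa$-sequence.
\end{example}

We now define
\[
\kappa^*=\frac1{1+bH}=\frac{(1-\gamma)^2}{1+\gamma^2},\qquad
\rho=\frac{\gamma+\kappa+\sqrt{(\gamma-\kappa)^2+4b\kappa}}2.
\]
The number $\rho\ge\max\{\gamma,\kappa\}$ is the larger root of $q(x)=(x-\gamma)(x-\kappa)-b\kappa$, and $q(1)=(1-\gamma)(1-\kappa/\kappa^*)$. Hence $\rho<1$ if $\kappa<\kappa^*$, and $\rho=1$ if $\kappa=\kappa^*$. In these cases the other root $\gamma+\kappa-\rho$ exceeds $-1$, so
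\begin{equation}\label{eq:gap}
1-\rho\ge\tfrac12(1-\gamma)(1-\kappa/\kappa^*).
\end{equation}

\begin{theorem}[exact threshold and rate]\label{thm:main}
Fix $\gamma\in(0,1)$ and $\kappa\in[0,1)$.
\begin{enumerate}
\item If $\kappa\le\kappa^*$, then every $\kappa$-sequence of every MDP converges to $\theta^*$, and $e_k\le3H\rho^ke_0$ for all $k$.
\item If $\kappa\le\kappa^*$, then for every $K$ some MDP has a $\kappa$-sequence with $e_k=\rho^ke_0>0$ for all $k\le K$.
\item If $\kappa>\kappa^*$, then some MDP has a nonconstant periodic $\kappa$-sequence along which $r$ is differentiable.
\end{enumerate}
The MDPs in the last two assertions are deterministic and have at most two actions per state.
\end{theorem}
\begin{proof}
\emph{The bound in the first assertion.} If $\kappa=0$, then $\varepsilon_k=0$ for $k\ge1$, and the bound follows from~\eqref{eq:loss} and~\eqref{eq:v}. Let $0<\kappa\le\kappa^*$, so that $\gamma<\rho\le1$. Set
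\[
\mu=\frac b{\rho-\gamma}\ge b,\qquad W_k=\max\{v_k,\mu\varepsilon_k\}.
\]
The equation $q(\rho)=0$ says that $\kappa(1+\mu)=\rho$. From~\eqref{eq:v} and~\eqref{eq:eps},
\[
v_{k+1}\le(\gamma+b/\mu)W_k=\rho W_k,\qquad \mu\varepsilon_{k+1}\le\kappa(1+\mu)W_k=\rho W_k.
\]
Thus $W_k\le\rho^{k-1}W_1$. By~\eqref{eq:loss} and~\eqref{eq:rel}, $W_1\le\max\{b,\mu\kappa(1+b)\}e_0$. Both entries of this maximum are at most $2H\rho$, because $\gamma\le\rho$, $\mu\kappa\le\rho$ and $1+b\le2H$. Both are also at most $\mu\rho$, because $b=\mu(\rho-\gamma)$ and $\kappa(1+b)\le\rho$. Therefore
\begin{equation}\label{eq:both}
v_k\le2H\rho^ke_0,\qquad\varepsilon_k\le\rho^ke_0,
\end{equation}
and $e_k\le v_k+\varepsilon_k\le3H\rho^ke_0$. This also proves convergence for $\kappa<\kappa^*$.

\emph{Convergence for $\kappa=\kappa^*$.} By~\eqref{eq:both}, $\bar\varepsilon=\limsup_k\varepsilon_k$ is finite. Suppose that it is positive. Choose $t\in(\bar\varepsilon/H,\bar\varepsilon)$, and choose $k_0\ge1$ such that $\varepsilon_k\le Ht$ for $k\ge k_0$. Since $\kappa^*(t+bHt)=t$, inequality~\eqref{eq:eps} gives
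\[
(\varepsilon_{k+1}-t)_+\le\kappa^*(\varepsilon_k-t)_++\kappa^*(d_k-bHt)_+\qquad(k\ge k_0).
\]
By Lemma~\ref{lem:fall}, the sums $S_K=\sum_{k=k_0}^K(\varepsilon_k-t)_+$ satisfy
\[
S_K\le\varepsilon_{k_0}+\kappa^*nv_{k_0}+\kappa^*(1+bH_n)S_K.
\]
As $H_n<H$, the coefficient of $S_K$ on the right is less than one. So the sums are bounded, which contradicts $t<\bar\varepsilon$. Hence $\varepsilon_k\to0$, and then $v_k\to0$ by~\eqref{eq:v}.

\emph{The second assertion.} Take the states $-1,0,\dots,K$, where $-1$ is absorbing and free of cost. In state $s\ge0$ one can move to $s-1$ at cost $0$ or stay at cost $(1-\gamma)\rho^s$. Thus $\theta^*=0$. Let $\omega_k$ choose to stay in state $k$ only. Its cost is $\rho^k\gamma^{s-k}$ in the states $s\ge k$ and $0$ elsewhere. For $0\le k\le K$, put
\[
\theta_k=V^{\omega_k}+\varepsilon_k(2\mathbf u_k-\one),\qquad\varepsilon_k=\rho^k(\rho-\gamma)/b.
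\]
Let $k<K$. The value of staying minus the value of moving is $(1-\gamma)\rho^s+\gamma(\theta_k(s)-\theta_k(s-1))$. It is positive for $0\le s\le k$ and zero for $s=k+1$. For $s\ge k+2$ it equals $(1-\gamma)\rho^k(\rho^{s-k}-\gamma^{s-k})\ge0$. So $\omega_{k+1}$ is greedy at $\theta_k$. Looking at state $k$ and using $q(\rho)=0$, we get
\[
\kappa\|\theta_k-V^{\omega_{k+1}}\|\ge\kappa(\rho^k+\varepsilon_k)=\rho\varepsilon_k=\varepsilon_{k+1}.
\]
By Lemma~\ref{lem:equiv}, these vectors begin a $\kappa$-sequence, and $e_k=\rho^k+\varepsilon_k=\rho^ke_0$.

\emph{The third assertion.} Since $H_{n-1}\to H$, Example~\ref{ex:ring} applies for large $n$. Its greedy policies are unique, so $r$ is affine near every iterate.
\end{proof}

Small MDPs tolerate larger errors. Let $\kappa^*_n$ be the supremum of the $\kappa$ for which all $\kappa$-sequences of all MDPs with $n$ states and discount factor $\gamma$ converge to $\theta^*$.

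\begin{theorem}[threshold for $n$ states]\label{thm:n}
For $n\ge2$,
\[
\frac1{1+b\min\{H,1+H_n\}}\le\kappa^*_n\le\frac1{1+bH_{n-1}}=\frac{(1-\gamma)^2}{1+\gamma^2-2\gamma^n}.
\]
The ratio of the two bounds tends to one as $n\to\infty$, uniformly in $\gamma\in(0,1)$.
\end{theorem}
\begin{proof}
The upper bound is Example~\ref{ex:ring}, and $\kappa^*_n\ge\kappa^*$ by Theorem~\ref{thm:main}. Let $S_K=\sum_{k=1}^K\varepsilon_k$. Summing~\eqref{eq:eps} and applying Lemma~\ref{lem:fall} with $t=0$ gives
\[
S_K\le\varepsilon_1+\kappa nv_1+\kappa(1+b+bH_n)S_K.
\]
If $\kappa(1+b+bH_n)<1$, then $\varepsilon_k\to0$, and $v_k\to0$ by~\eqref{eq:v}. This proves the lower bound.

The ratio of the upper to the lower bound is at most
\[
\frac{\min\{H,1+H_n\}}{H_{n-1}}\le\min\Big\{\frac1{1-\gamma^{n-1}},\ 1+\frac2{H_{n-1}}\Big\}.
\]
The first entry increases with $\gamma$ and the second decreases. At $\gamma=1-n^{-1/2}$, both tend to one.
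\end{proof}

The gap between local and global convergence is thus large. For $\gamma=0.99$, every $\kappa<1$ suffices locally, whereas $\kappa^*\approx5\cdot10^{-5}$. With $\kappa=10^{-4}$, a ring of $100$ states already admits a cycle.

\subsection{Inexact Policy Iteration}\label{sec:inexact}

Inexact PI~\cite{dembo,ipi} stops the linear solver on the basis of a residual, which can be measured. Given a policy $\pi_{k+1}$ greedy at $\theta_k$ and a \emph{forcing term} $\alpha\ge0$, it accepts any $\theta_{k+1}$ with
\begin{equation}\label{eq:forcing}
\|\theta_{k+1}-T^{\pi_{k+1}}\theta_{k+1}\|\le\alpha\|r(\theta_k)\|.
\end{equation}
This rule has its own threshold.

\begin{theorem}\label{thm:inexact}
Let $\alpha^*=1/(2H^2-1)$. If $\alpha<\alpha^*$, then every sequence satisfying~\eqref{eq:forcing} converges to $\theta^*$ geometrically, on every MDP. If $\alpha>\alpha^*$, then some ring has a nonconstant periodic sequence that satisfies~\eqref{eq:forcing} and has unique greedy policies.
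\end{theorem}
\begin{proof}
For $k\ge1$, let
\[
\xi_k=\|\theta_k-T^{\pi_k}\theta_k\|,\qquad M_k=\max_s\,(\theta_k-\theta^*)(s),\qquad y_k=M_k+\gamma H\xi_k.
\]
Since $\|\theta_k-V_k\|\le H\xi_k$ and $V_k\ge\theta^*$, we have
\begin{equation}\label{eq:sandwich}
-H\xi_k\one\le\theta_k-\theta^*\le M_k\one,\qquad-\gamma H\xi_k\one\le T\theta_k-\theta^*\le\gamma M_k\one.
\end{equation}
Together with~\eqref{eq:sub}, this gives $-\xi_k\one\le r(\theta_k)\le y_k\one$. By~\eqref{eq:newton}, $V_{k+1}\le T\theta_k+\gamma H\xi_k\one$, and so $M_{k+1}\le\gamma M_k+\gamma H\xi_k+H\xi_{k+1}$. Consequently
\[
\xi_{k+1}\le\alpha\max\{y_k,\xi_k\},\qquad y_{k+1}\le\gamma y_k+\gamma\xi_k+(1+\gamma)H\xi_{k+1}.
\]
Suppose that $\alpha<\alpha'<\alpha^*$, and put $Y_k=\max\{y_k,\xi_k/\alpha'\}$. Using $\alpha'<1$ and $\gamma+(1+\gamma)H=(1-\gamma)/\alpha^*$, we obtain
\[
Y_{k+1}\le\max\big\{\alpha/\alpha',\ \gamma+(1-\gamma)\alpha'/\alpha^*\big\}\,Y_k.
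\]
The factor is less than one, and $e_k\le HY_k$ by~\eqref{eq:sandwich}. This proves the first claim.

For the second claim, take the ring of Example~\ref{ex:ring}. Choose $\xi>0$ such that $A=1+2H\xi$ lies in $(\gamma^{-1},\gamma^{-2})$, and set $\theta_k(k+j)=A\gamma^j-H\xi$ for $0\le j<n$. Substitution gives $\theta_k-T^{\omega_k}\theta_k=\xi(2\mathbf u_k-\one)$. The value of staying minus the value of moving is positive in state $k$. In state $k+j$ with $1\le j<n$ it equals $(1-\gamma)(1-A\gamma^j)$, which is negative for $j=1$ and positive otherwise. So $\omega_{k+1}$ is the unique greedy policy at $\theta_k$, and
\[
\|r(\theta_k)\|\ge\theta_k(k)-\gamma\theta_k(k-1)=A(1-\gamma^n)-\xi.
\]
As $A$ decreases to $\gamma^{-1}$, the ratio $A/\xi$ tends to $2H^2$. Hence, if $\alpha>\alpha^*$, then $\xi\le\alpha\|r(\theta_k)\|$ for large $n$ and $A$ close to $\gamma^{-1}$.
\end{proof}

\subsection{The Local Rate Far from the Solution}\label{sec:count}

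The rate $\rho$ is at least $\gamma$, while~\eqref{eq:local} promises the factor $\kappa_k$, which can be much smaller. We show next that only a bounded number of iterations miss this factor, and that the bound depends neither on the costs nor on the starting point.

For $\kappa>\kappa^*$, Theorem~\ref{thm:main} rules out such a statement unless the method is modified. Algorithm~\ref{alg:clip} is a variant of the usual value iteration safeguard (see, e.g.,~\cite{qpi}) and needs at most one extra application of $T$ per iteration. It clips each step instead of rejecting it, so it never makes a step less accurate.

\begin{algorithm}[ht]
\caption{Clipped Semismooth Newton-Type Method}\label{alg:clip}
\begin{algorithmic}[1]
\State \textbf{Initialization:} choose $\theta_0\in\R^n$ and set $R=\infty$
\For{$k=0,1,\dots$}
\State \textbf{if} $H\|r(\theta_k)\|\le R$ \textbf{then} $z\gets\theta_k$ and $R\gets H\|r(\theta_k)\|$
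\State $z\gets Tz$ and $R\gets\gamma R$
\State choose $B_k$ satisfying~\eqref{eq:kappa} and compute $\theta_k-B_k^{-1}r(\theta_k)$
\State obtain $\theta_{k+1}$ by clipping each component $s$ of this vector to $[z(s)-R,\,z(s)+R]$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:count}
Consider an MDP with at most $m$ actions per state, and let $\eta\in(0,1]$. Let $\{\theta_k\}$ be either a $\kappa$-sequence with $\kappa<\kappa^*$, in which case $\beta=\rho$, or a sequence generated by Algorithm~\ref{alg:clip} with any $\kappa<1$, in which case $\beta=\gamma$. Then $e_k\le4H\beta^ke_0$ for all $k$, and
\begin{equation}\label{eq:clean}
\|\theta_{k+1}-\theta^*\|\le(1+\eta)\,\kappa_k\,\|\theta_k-\theta^*\|
\end{equation}
holds for all $k$ with at most
\[
n(m-1)\Big(2+\frac1{1-\beta}\log\frac{32H^2}\eta\Big)
\]
exceptions.
\end{theorem}
\begin{proof}
We first check that both kinds of sequence satisfy~\eqref{eq:basic} and
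\begin{equation}\label{eq:restart}
e_j\le4H\beta^{j-k}e_k\qquad(j\ge k).
\end{equation}
For a $\kappa$-sequence, apply Theorem~\ref{thm:main} from index $k$. Algorithm~\ref{alg:clip} maintains $\|z-\theta^*\|\le R$. Each clipping interval therefore contains $\theta^*(s)$, so clipping does not increase the error and~\eqref{eq:basic} remains valid. When $\theta_j$ is formed, with $j>k$, we have $e_j\le2R$ and $R\le\gamma^{j-k}H\|r(\theta_k)\|\le2H\gamma^{j-k}e_k$. This proves~\eqref{eq:restart}.

Define the gaps $\Delta(s,a)=g(s,a)+\gamma\sum_{s'}p_{ss'}(a)\theta^*(s')-\theta^*(s)\ge0$. At most $n(m-1)$ of them are positive. By the second inequality in~\eqref{eq:loss}, an action that is greedy at $\theta_j$ has gap at most $2e_j$.

Suppose that~\eqref{eq:clean} fails at $k$. Then $e_{k+1}>0$, and~\eqref{eq:basic} gives $2v_{k+1}>\eta e_{k+1}/(1+\eta)\ge\eta e_{k+1}/2$. The components of $T^{\pi_{k+1}}\theta^*-\theta^*$ are averages of gaps of actions that are greedy at $\theta_k$. By the first inequality in~\eqref{eq:loss}, one of these actions has
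\[
\Delta(s,a)\ge\frac{v_{k+1}}H>\frac{\eta e_{k+1}}{4H}>0.
\]
We charge $k$ to this pair $(s,a)$. If a later index $j$ is charged to the same pair, then
\[
\frac{\eta e_{k+1}}{4H}<\Delta(s,a)\le2e_j\le8H\beta^{j-k-1}e_{k+1}.
\]
Hence $(j-k-1)(1-\beta)<\log(32H^2/\eta)$. Each pair is therefore charged at most $2+\log(32H^2/\eta)/(1-\beta)$ times.
\end{proof}

By~\eqref{eq:gap}, the number of exceptions is $\mathcal O(nmH\log(2H/\eta))$ when $\kappa\le\kappa^*/2$. For $\kappa=0$, inequality~\eqref{eq:clean} means that PI has terminated, so the theorem extends the termination bounds of~\cite{ye,hmz,scherrer} to inexact Jacobians. If in addition $\kappa_k\le\|r(\theta_k)\|$ and $\eta=1$, then every non-exceptional step satisfies $e_{k+1}\le4e_k^2$.

\subsection{Quadratic Convergence for Arbitrary Action Sets}\label{sec:quadratic}

Theorem~\ref{thm:count} needs finitely many actions, as does the proof of quadratic convergence in~\cite{source}. Without this assumption the order of convergence can be lower.

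\begin{example}\label{ex:slow}
Let state $2$ be absorbing and free of cost. In state $1$, the action $a\in[0,1]$ costs $a^3$ and leads to state $2$ with probability $a$. Then $\theta^*=0$. At $\theta=(t,0)$ with $t>0$ small, the greedy action is $a=\sqrt{\gamma t/3}$. The next PI iterate has error $a^3/(1-\gamma+\gamma a)$, which is of order $t^{3/2}$.
\end{example}

Such examples turn out to be exceptional. For $c\in\R^n$, consider the MDP with stage costs $g(s,a)+c(s)$. All actions of a state receive the same shift.

\begin{theorem}\label{thm:quad}
Let $\sigma>0$ and $\delta\in(0,1)$, and draw $c$ from the density $f(c)=(2\sigma)^{-n}\exp(-\|c\|_1/\sigma)$. With probability at least $1-\delta$, the resulting MDP satisfies
\begin{equation}\label{eq:quadloss}
\|V^\pi-\theta^*\|_1\le\frac{2nH}{\sigma\delta}\,\|r(\theta)\|_2^2
\end{equation}
for all $\theta\in\R^n$ and all $\pi$ greedy at $\theta$. On this event, every $\kappa$-sequence satisfies, for all $k$,
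\begin{equation}\label{eq:quad}
\|\theta_{k+1}-\theta^*\|\le\kappa_k\|\theta_k-\theta^*\|+C\|\theta_k-\theta^*\|^2,\qquad C=\frac{16n^2H}{\sigma\delta}.
\end{equation}
In particular, for Lebesgue-almost every $c$, PI converges quadratically from every starting point.
\end{theorem}
\begin{proof}
Let $x^\pi=(G^\pi)^\top\one$, so that $\|x^\pi\|_1=nH$. The sum of the components of the cost of $\pi$ is $\Phi^\pi(c)=(x^\pi)^\top(g^\pi+c)$. Set $\lambda=\sigma\delta/(nH)$. Let $\mathcal C$ be the set of $c$ for which some policy $\pi^*$ satisfies
\begin{equation}\label{eq:qgrowth}
\Phi^\pi(c)\ge\Phi^{\pi^*}(c)+\frac\lambda2\|x^\pi-x^{\pi^*}\|_2^2\qquad\text{for all }\pi.
\end{equation}
This set is closed, because the pairs $(g^\pi,P^\pi)$ form a compact set.

We first bound the probability of $\mathcal C$. Let $c,c'\in\mathcal C$, and let $x,x'$ be the corresponding vectors $x^{\pi^*}$. Applying~\eqref{eq:qgrowth} at each of the two points to the policy of the other, and adding, gives
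\[
(x'-x)^\top(c-c')\ge\lambda\|x-x'\|_2^2.
\]
In particular $x$ is determined by $c$, so $\Psi(c)=c+\lambda x$ is well defined on $\mathcal C$. Expanding the square gives $\|\Psi(c)-\Psi(c')\|_2^2\le\|c-c'\|_2^2-\lambda^2\|x-x'\|_2^2$. Thus $\Psi$ is $1$-Lipschitz in the Euclidean norm, and it does not increase Lebesgue outer measure.

Moreover, $\Psi$ maps $\mathcal C$ onto $\R^n$. Given $y\in\R^n$, let $\pi^*$ minimize $\Phi^\pi(y)-\frac\lambda2\|x^\pi\|_2^2$, and put $x=x^{\pi^*}$ and $c=y-\lambda x$. Then, for all $\pi$,
\[
\Phi^\pi(c)-\Phi^{\pi^*}(c)\ge\frac\lambda2\big(\|x^\pi\|_2^2-\|x\|_2^2\big)-\lambda x^\top(x^\pi-x)=\frac\lambda2\|x^\pi-x\|_2^2.
\]
So $c\in\mathcal C$ and $\Psi(c)=y$.

Since $\|\Psi(c)-c\|_1=\sigma\delta$, we have $f(\Psi(c))\le\exp(\delta)f(c)$. For every $t>0$, the set $\{f>t\}$ is therefore contained in the image of $\{c\in\mathcal C:\exp(\delta)f(c)>t\}$, and its measure is at most the measure of the latter set. Integrating over $t$ gives $1\le\exp(\delta)\,\mathbb P(c\in\mathcal C)$. Hence $\mathbb P(c\in\mathcal C)\ge1-\delta$.

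Now fix $c\in\mathcal C$. The policy $\pi^*$ minimizes $\one^\top V^\pi$, so $V^{\pi^*}=\theta^*$. Multiplying~\eqref{eq:sub} by $G^{\pi^*}\ge0$ gives $\theta^*\ge\theta-G^{\pi^*}r(\theta)$. Let $\pi$ be greedy at $\theta$, and let $D=\|V^\pi-\theta^*\|_1=\Phi^\pi(c)-\Phi^{\pi^*}(c)$. By~\eqref{eq:newton} and~\eqref{eq:qgrowth},
\[
D\le(x^{\pi^*}-x^\pi)^\top r(\theta)\le\sqrt{2D/\lambda}\;\|r(\theta)\|_2.
\]
This is~\eqref{eq:quadloss}. Inequality~\eqref{eq:quad} follows from~\eqref{eq:basic} and $\|r(\theta_k)\|_2^2\le4ne_k^2$. Finally, $\delta$ is arbitrary and $f$ is positive, so almost every $c$ satisfies~\eqref{eq:quad} with some finite constant. PI converges by Theorem~\ref{thm:main}.
\end{proof}

Quadratic growth for almost every linear perturbation is a classical consequence of Alexandrov's theorem. The contact-set argument above is what makes the constant explicit. On the event of Theorem~\ref{thm:quad}, PI reaches $Ce_{k_0}\le1/2$ after $k_0=\lceil H\log(1+6HCe_0)\rceil$ iterations, and from then on $Ce_{k_0+j}\le2^{-2^j}$. Neither the number of actions nor their gaps enter these bounds.

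For $\gamma$ bounded away from zero, the constant in~\eqref{eq:quadloss} has the right order in $n$, $H$, $\sigma$ and $\delta$.

\begin{example}
Let $n\ge3$, $\delta\le1/3$ and $g=0$. States $1$ and $2$ are absorbing, and every other state can move to either of them. Put $\theta(1)=\theta(2)=H\max\{c(1),c(2)\}$ and $\theta(s)=c(s)+\gamma\theta(1)$ for $s\ge3$. With $\tau=|c(1)-c(2)|$ we have $\|r(\theta)\|_2=\tau$. The policy that always moves to the more expensive state is greedy at $\theta$, and it has $\|V^\pi-\theta^*\|_1=\gamma(n-2)H\tau$. The density of $c(1)-c(2)$ at $u$ is $(1+|u|/\sigma)\exp(-|u|/\sigma)/(4\sigma)$, which exceeds $1/(6\sigma)$ for $|u|\le\sigma$. Hence $\tau\le3\sigma\delta$ with probability greater than $\delta$. The constant in~\eqref{eq:quadloss} therefore cannot be replaced by one smaller than $\gamma(n-2)H/(3\sigma\delta)$.
\end{example}

\section{CONCLUSIONS \& FUTURE WORK}

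We determined how much inexactness Newton-type dynamic programming tolerates far from the solution. In the infinity norm, the thresholds are $(1-\gamma)^2/(1+\gamma^2)$ for the kappa condition and $1/(2H^2-1)$ for the forcing term. Beyond them, deterministic MDPs with two actions admit cycles. Below the first threshold, or with clipping, the local contraction factor is nearly achieved at all but a bounded number of iterations. For arbitrary compact action sets, quadratic convergence holds for almost every state cost.

Some questions remain open. Theorem~\ref{thm:n} does not give the exact threshold for each fixed $n$, and Theorem~\ref{thm:inexact} does not cover $\alpha=\alpha^*$. Our cycles also use worst-case admissible errors, so a specific linear solver, such as GMRES, may tolerate a larger forcing term.

\end{document}
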